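# Make the Proof Shorter for Sharpness-Aware Private Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

DP-FedSAM combines local sharpness-aware steps, clipping and Gaussian noise to train a model under client-level differential privacy. Its main guarantee, due to Shi et al., is a non-convex convergence bound whose hidden constants are left unspecified. We give a short, self-contained proof of this bound. We compare local training with a mini-batch gradient at the server's model, and then control clipping with one covariance inequality. The result is an explicit estimate for every learning rate and clipping threshold. It yields the bound of Shi et al. with a constant independent of the number of rounds, the noise level, the dimension and the numbers of clients. With enough noise and enough rounds, the constants are absolute. Two counterexamples show that the bound is false if absolute constants are required without further conditions.

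## 1. Introduction

In client-level Differentially Private Federated Learning (DPFL), each client trains locally, clips its update to norm $C$ and adds Gaussian noise [3]. DP-FedSAM [1] performs the local training with Sharpness Aware Minimization (SAM) [4]. Consider $T$ rounds, $K$ local steps, learning rate $\eta=\mathcal O(1/(L\sqrt{KT}))$ and SAM radius $\rho=\mathcal O(1/\sqrt T)$. In the notation of Sections 3–5, the main theorem of Shi et al. [1, Theorem 3] states that

$$
\begin{aligned}
\frac1T\sum_{t=1}^T\mathbb E\big[\bar\alpha^t\|\nabla f(w^t)\|^2\big]\le{}&
\mathcal O\Big(\frac{2LD}{\sqrt{KT}}+\frac{L^2\sigma_l^2}{KT^2}\Big)
+\mathcal O\Big(\frac{\sum_{t}(\bar\alpha^t\sigma_g^2+\tilde\alpha^tL^2)}{T^2}\Big)\\
&+\mathcal O\Big(\frac{L^2\sqrt T\sigma^2C^2d}{m^2\sqrt K}\Big).
\end{aligned}\tag{1}
$$

Here $D=f(w^1)-f^*$, and $\bar\alpha^t,\tilde\alpha^t\in[0,1]$ are the mean and the mean absolute deviation of the clipping factors.

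**Motivation.** The proof in [1] imports a recursive drift estimate from FedSAM [5], introduces auxiliary updates with a common clipping factor, and bounds the resulting terms separately. It also leaves open what $\mathcal O$ hides. If every parameter may enter the constants and $\sigma>0$, then (1) is trivial, because its left side is bounded and its last term grows with $T$. If no parameter may enter, then (1) is false (Section 6). This leads to the question: *can a short argument prove (1) and identify its constants?*

We show that it can. Clipping multiplies a random update by a random number in $(0,1]$. The mean of this number only shortens the step. The remaining error is a covariance, which the Cauchy–Schwarz inequality bounds in one line.

**Contribution.** **(i)** We prove an explicit convergence estimate for all parameter values (Theorem 1). The proof uses no drift recursion, no auxiliary clipped sequence and no lemma from earlier analyses. **(ii)** We deduce (1) for every $T\ge1$, uniformly in the noise level, the dimension and the numbers of clients (Theorem 2). The conclusion is stronger than (1): it needs neither the weight $\bar\alpha^t$ on the left nor the two middle terms on the right. **(iii)** We show that our constant cannot be made independent of $K$, $C$ or $D$. Thus we do not prove (1) with absolute constants for all parameters, and that version cannot be proved.

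## 2. Related work

**Client-level DPFL.** Zhang et al. [6] analyze clipped federated averaging through the deviations of the clipping factors from a common value. The weighted gradient norm in (1) goes back to their work. Their analysis and that of Cheng et al. [7] assume bounded stochastic gradients. Li et al. [8] show that per-update clipping with any threshold reaches any accuracy when the step size is small enough. The same effect underlies our Theorem 2. DP-FedPGN [9] is analyzed under the assumption that updates never exceed the threshold. Pautrel et al. [10] keep an explicit clipping bias in a record-level Riemannian setting.

**Biased and clipped gradients.** Our descent step is the standard one for biased SGD [11]. Completing the square with a clipping factor as weight, and using that clipping is non-expansive, are techniques from Koloskova et al. [12]; see also [13, Lemma B.3]. Bounding local drift by a sum of gradient norms is standard for local SGD [14]. Chen et al. [15] observed that clipped gradients can cancel away from a stationary point, and our first counterexample adapts this idea.

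The closest works are [1], its extended version [2], and [6]. We center the clipping factor of a random client at its expectation. Client heterogeneity and batch noise then enter through a single covariance, and second moments suffice to bound it.

## 3. Preliminary

### 3.1 Federated Learning

There are $M$ clients. Client $i$ has the loss $f_i(w)=\mathbb E_\xi F_i(w;\xi)$ on $\mathbb R^d$, where $\xi$ is a random batch of its data. As in the convergence proof of [1], the objective is $f=\frac1M\sum_i f_i$, with minimal value $f^*$. The initial model $w^1$ is fixed and $D=f(w^1)-f^*$.

### 3.2 Differential Privacy

Privacy enters the convergence analysis only through the clipping threshold $C>0$ and the noise multiplier $\sigma\ge0$. We do not revisit the sensitivity analysis or the privacy accounting of [1].

## 4. Methodology

Round $t=1,\dots,T$ of DP-FedSAM proceeds as follows.

1. The server draws a set $\mathcal W^t$ of $m$ clients uniformly without replacement.
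2. Client $i$ sets $w_i^0=w^t$. For $k=0,\dots,K-1$, it draws a fresh batch $\xi_i^k$ and computes
$$
g_i^k=\nabla F_i(w_i^k;\xi_i^k),\qquad
\tilde g_i^k=\nabla F_i\Big(w_i^k+\rho\frac{g_i^k}{\|g_i^k\|};\xi_i^k\Big),\qquad
w_i^{k+1}=w_i^k-\eta\tilde g_i^k .
$$
The perturbation is zero if $g_i^k=0$.
3. It forms $\Delta_i^t=w_i^K-w^t$ and $\alpha_i^t=\min\{1,C/\|\Delta_i^t\|\}$, with $\alpha_i^t=1$ if $\Delta_i^t=0$. It sends $\alpha_i^t\Delta_i^t+\mathcal N(0,\sigma^2C^2I_d/m)$.
4. The server adds the average of the $m$ messages to $w^t$ to obtain $w^{t+1}$.

All draws are independent. For the analysis, we let all $M$ clients perform the local computation, and put
$$
\bar\alpha^t=\frac1M\sum_i\alpha_i^t,\qquad \tilde\alpha^t=\frac1M\sum_i|\alpha_i^t-\bar\alpha^t|.
$$
With $h=\eta K$ and $v_i=\frac1K\sum_k\tilde g_i^k$, we have $\Delta_i^t=-hv_i$. A round is therefore the single step
$$
w^{t+1}=w^t-hu+z,\qquad u=\frac1m\sum_{i\in\mathcal W^t}\alpha_i^tv_i,\qquad z\sim\mathcal N\Big(0,\frac{\sigma^2C^2}{m^2}I_d\Big).\tag{2}
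$$
It remains to estimate the mean and the variance of $u$.

## 5. Theoretical Analysis

We work under the four assumptions of [1], each required for all $i$ and $w$. The proofs are in Appendix A.

**Assumption 1** (Lipschitz smoothness). For every batch $\xi$, the map $\nabla F_i(\cdot\,;\xi)$ is $L$-Lipschitz.

**Assumption 2** (Bounded variance). $\mathbb E_\xi\|\nabla F_i(w;\xi)-\nabla f_i(w)\|^2\le\sigma_l^2$ and $\frac1M\sum_j\|\nabla f_j(w)-\nabla f(w)\|^2\le\sigma_g^2$.

**Assumption 3** (Bounded gradient). $\|\nabla f_i(w)\|\le B$.

**Assumption 4** (Unbiased gradient estimator). $\mathbb E_\xi\nabla F_i(w;\xi)=\nabla f_i(w)$.

Assumption 1 is applied batch by batch in [1] as well. Assumption 3 does not bound the stochastic gradients.

### 5.1 Clipping Analysis

Define
$$
G=B+\sigma_l+L\rho,\qquad \varepsilon=L(\rho+hG),\qquad s=\sqrt{\sigma_g^2+\sigma_l^2/K}+\varepsilon,\qquad p=\frac1T\sum_{t=1}^T\mathbb E[1-\bar\alpha^t].
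$$

**Theorem 1.** *Under Assumptions 1–4, for all $\eta,C>0$, $\rho,\sigma\ge0$ and $K,T\ge1$, we have $p\le h^2G^2/C^2$ and*
$$
\frac1T\sum_{t=1}^T\mathbb E\big[\bar\alpha^t\|\nabla f(w^t)\|^2\big]\le
\frac{2D}{hT}+2\varepsilon^2+\underbrace{2ps^2}_{\text{clipping}}+\underbrace{\frac{L\min\{C^2,h^2s^2\}}{hm}}_{\text{sampling}}+\underbrace{\frac{L\sigma^2C^2d}{hm^2}}_{\text{privacy noise}}.\tag{3}
$$

**Remark 1.** The cost of clipping is the average shrinkage $p$ times the squared spread $s^2$ of the updates. It is small when the updates are short or when they nearly agree. The estimate increases with $\rho$, so it does not show an advantage of SAM over SGD.

### 5.2 Convergence Analysis

Fix constants $c>0$ and $r\ge0$, and take $\eta=c/(L\sqrt{KT})$ and $\rho\le r/\sqrt T$. An upper bound on $\eta$ alone cannot give (1), since without noise the model stops moving as $\eta\to0$. Write the first and last terms of (1) as $2P$ and $N$, where
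$$
P=\frac{LD}{\sqrt{KT}},\qquad N=\frac{L^2\sqrt T\sigma^2C^2d}{m^2\sqrt K}.
$$
Also put
$$
G_0=B+\sigma_l+Lr,\qquad A=8(Lr+cG_0)^2+\frac{c^2G_0^2\,(B^2+4\sigma_g^2+4\sigma_l^2)}{L^2C^2}.
$$

**Theorem 2.** *Under Assumptions 1–4, for every $T\ge1$,*
$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(w^t)\|^2\le\frac{2P+N}{c}+\frac{AK}{T}
+\min\Big\{\frac{2c(\sigma_l^2+K\sigma_g^2)}{m\sqrt{KT}},\ \frac{L^2\sqrt TC^2}{cm\sqrt K}\Big\}.\tag{4}
$$
*If $D>0$, then (1) holds in both of the following forms.*

*(a) For every $T\ge1$, the left side of (4) is at most $\kappa P+N/c$, where*
$$
\kappa=\frac2c+\frac{2c(\sigma_l^2+K\sigma_g^2)+AK^{3/2}}{LD}
$$
*does not depend on $T,\sigma,d,m$ or $M$.*

*(b) If $\sigma^2d\ge m$ and $T\ge(cA/(LD))^2K^3$, the left side of (4) is at most $(3P+2N)/c$.*

**Remark 2.** Both forms imply (1), because $\bar\alpha^t\le1$ and the middle terms of (1) are non-negative. The constants in [1] also depend on the problem: the proof there absorbs a term $3\eta LB^2$ into the $\mathcal O$. The noise condition in (b) is mild. For the experimental values $m=50$ and $\sigma=0.95$ of [1], it reads $d\ge56$.

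**Remark 3.** Suppose that $D=0$ and $\sigma>0$. The last two terms of (4) are $\mathcal O(1/\sqrt T)$, so they are at most a $T$-independent multiple of $N$, and (1) still holds. If $D=\sigma=0$, it can fail (Section 6.2).

## 6. Counterexamples

Both examples have $d=L=1$, $\sigma_l=0$ and $\eta=1/\sqrt{KT}$. Let $R$ denote the right side of (1) with the $\mathcal O$ symbols removed.

### 6.1 Impact of the clipping threshold

Let $m=M$ be even, $F_i(w)=\sin w+2(-1)^iw$ and $w^1=0$. Then $f(w)=\sin w$, and the assumptions hold with $B=3$, $\sigma_g=2$ and $D=1$. Take any $\rho$, and let $C=h=\sqrt{K/T}$.

Every gradient of client $i$ has sign $(-1)^i$ and absolute value in $[1,3]$. Hence $\alpha_i^t\ge1/3$, the clipped update equals $-(-1)^iC$, and the clipped updates cancel. So $w^t$ is a centered Gaussian, and $\mathbb E\cos^2w^t=\frac12(1+\mathbb E\cos2w^t)\ge\frac12$. Therefore
$$
\frac1T\sum_t\mathbb E\big[\bar\alpha^tf'(w^t)^2\big]\ge\frac16,
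\qquad\text{while}\qquad
R\le\frac2{\sqrt{KT}}+\frac5T+\frac{\sigma^2}{m^2}\sqrt{\frac KT}.
$$

- Take $K=1$ and $m=\sigma=2$, so that $C=T^{-1/2}$. Then $R\to0$ as $T\to\infty$. The constants in (1) must therefore depend on $C$.
- Take $K=T$ and $\sigma^2=m=2T$, so that $C=1$. Again $R\to0$. Constants that are uniform in $\sigma$ and $m$ must therefore depend on $K$.

Both choices satisfy $\sigma^2d\ge m$, so the condition on $T$ in Theorem 2(b) cannot be dropped.

This also explains why the argument in [1] cannot supply absolute constants. It bounds the clipping error using the expression $-\frac12\|a\|^2-\frac12\|b\|^2+\frac12\|a-b\|^2$ for $\langle a,b\rangle$, which has the wrong sign. It then discards a resulting negative multiple of $\tilde\alpha^tB^2$.

### 6.2 Impact of client sampling

Let $\phi(0)=0$ and $\phi'(w)=\max\{-1,\min\{1,w\}\}$. Take
$$
M=2,\quad m=1,\quad F_i(w)=\phi(w)+(-1)^iw,\quad \rho=\sigma=0,\quad C=2,\quad |w^1|\le1.
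$$
Then $f=\phi$, $B=2$, $\sigma_g=1$ and $D=(w^1)^2/2$. All iterates stay in $[-1,1]$, so no update is shortened by clipping. With $\beta=1-(1-\eta)^K$, we get $w^{t+1}=(1-\beta)w^t\pm\beta$ with independent uniform signs.

Thus $q_t=\mathbb Ef'(w^t)^2=\mathbb E(w^t)^2$ satisfies $q_{t+1}=(1-\beta)^2q_t+\beta^2$, and $q_t\le q_1+\beta$ by induction. Summing the recursion gives $\beta(2-\beta)\sum_{t\le T}q_t\ge T\beta^2-\beta$. For fixed $K$ we have $\beta\sim\sqrt{K/T}$ as $T\to\infty$, and so
$$
\liminf_{T\to\infty}\ \sqrt{KT}\cdot\frac1T\sum_{t\le T}q_t\ge\frac K2,
\qquad\text{while}\qquad \sqrt{KT}\,R\to2D .
$$

Even for arbitrarily large $T$, the constant in (1) must be at least $K/(4D)$, and no constant works when $D=0$. This matches the term $K\sigma_g^2/(LD)$ in $\kappa$ up to a constant factor. It also shows that the noise condition in Theorem 2(b) cannot be dropped.

## 7. Conclusion

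The convergence bound for DP-FedSAM follows from a comparison with mini-batch gradients, one covariance inequality and the usual descent step. The proof makes all constants explicit and covers every clipping threshold. The counterexamples show that the dependence of the constants on the local steps, the threshold and the initial gap is unavoidable.

## Appendix A. Main Proof

Fix a round $t$ and condition on $w=w^t$. Let $I$ be a uniformly random client, independent of the batches, and write
$$
g=\nabla f(w),\qquad v=v_I,\qquad \alpha=\alpha_I^t,\qquad a=\mathbb E\alpha=\mathbb E\bar\alpha^t\in(0,1],\qquad \mu=\mathbb E[\alpha v]=\mathbb Eu .
$$
For a random vector $X$, put $|X|=(\mathbb E\|X\|^2)^{1/2}$ and $\operatorname{Var}X=|X-\mathbb EX|^2$.

### A.1 Preliminary Lemmas

**Lemma 1** (Local training). *$|v|\le G$, $\ \|\mathbb Ev-g\|\le\varepsilon$ and $|v-g|\le s$.*

*Proof.* Each batch is fresh, so $|g_I^k|\le B+\sigma_l$. Smoothness gives $\|\tilde g_I^k-g_I^k\|\le L\rho$, so $|\tilde g_I^k|\le G$. The triangle inequality now gives $|v|\le G$ and $|w_I^k-w|\le hG$.

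Evaluate the same batches at $w$, and let $y=\frac1K\sum_k\nabla F_I(w;\xi_I^k)$. By smoothness, $|v-y|\le L(\rho+hG)=\varepsilon$. Given $I$, the summands of $y$ are independent with mean $\nabla f_I(w)$. Hence $\mathbb Ey=g$ and $|y-g|^2\le\sigma_g^2+\sigma_l^2/K$. The last two claims follow. ∎

**Lemma 2** (Clipping and sampling).
$$
1-a\le\frac{h^2G^2}{C^2},\qquad
\frac{\|\mu-ag\|^2}{a}\le2\varepsilon^2+2(1-a)s^2,\qquad
\operatorname{Var}u\le\frac{\min\{C^2/h^2,s^2\}}m .
$$

*Proof.* We have $1-a\le\Pr(h\|v\|>C)$, so the first claim follows from Markov's inequality and $|v|\le G$.

Since $\alpha^2\le\alpha$, we have $\operatorname{Var}\alpha\le a(1-a)$. By Cauchy–Schwarz and Lemma 1,
$$
\|\mu-ag\|=\big\|a\,\mathbb E[v-g]+\mathbb E[(\alpha-a)(v-g)]\big\|\le a\varepsilon+\sqrt{a(1-a)}\,s .
$$
Squaring and dividing by $a$ gives the second claim.

Finally, $X_i=\alpha_i^tv_i$ equals $\Pi v_i$, where $\Pi$ is the projection onto the ball of radius $C/h$ about the origin. Since $\Pi$ is 1-Lipschitz,
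$$
\operatorname{Var}X_I\le\min\{|X_I|^2,\ |\Pi v-\Pi g|^2\}\le\min\{C^2/h^2,s^2\}.
$$
The $X_i$ are independent, and the vectors $x_i=\mathbb EX_i-\mu$ sum to zero. So a uniformly random pair $J,J'$ of distinct clients satisfies
$$
\mathbb E\langle X_J-\mu,X_{J'}-\mu\rangle=\mathbb E\langle x_J,x_{J'}\rangle=-\frac{\sum_i\|x_i\|^2}{M(M-1)}\le0 .
$$
Hence $\operatorname{Var}u\le\frac1m\operatorname{Var}X_I$. ∎

### A.2 Proof of Convergence Analysis

*Proof of Theorem 1.* The bound on $p$ follows from Lemma 2. If $Lh>1$, then $\varepsilon\ge B$ and (3) is immediate, so assume $Lh\le1$. The noise $z$ is centered and independent of $u$. Thus (2) and the $L$-smoothness of $f$ give
$$
\frac2h\big(\mathbb Ef(w^{t+1})-f(w)\big)\le-2\langle g,\mu\rangle+Lh\|\mu\|^2+Lh\operatorname{Var}u+\frac{L\sigma^2C^2d}{hm^2}.
$$
Because $Lh\le1\le1/a$,
$$
-2\langle g,\mu\rangle+Lh\|\mu\|^2\le\frac{\|\mu-ag\|^2}{a}-a\|g\|^2 .
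$$
Insert Lemma 2, and note that $a\|g\|^2$ is the conditional expectation of $\bar\alpha^t\|\nabla f(w^t)\|^2$. Take full expectations and average over $t$. The values of $f$ telescope, and $f(w^{T+1})\ge f^*$ gives (3). ∎

*Proof of Theorem 2.* Now $Lh=c\sqrt{K/T}$, so the first and last terms of (3) equal $2P/c$ and $N/c$. Moreover,
$$
\varepsilon^2\le(Lr+cG_0)^2\frac KT,\qquad p\le\min\Big\{1,\frac{c^2G_0^2}{L^2C^2}\frac KT\Big\},\qquad s^2\le2\Big(\sigma_g^2+\frac{\sigma_l^2}K\Big)+2\varepsilon^2 .
$$
If $Lh>1$, the left side of (4) is at most $B^2\le\varepsilon^2\le AK/T$. Otherwise, the sampling term of (3) is at most the minimum in (4) plus $2\varepsilon^2$. Removing the weight $\bar\alpha^t$ costs at most $pB^2$. The remaining terms add up to
$$
4\varepsilon^2+2ps^2+pB^2\le8\varepsilon^2+p\,(B^2+4\sigma_g^2+4\sigma_l^2)\le AK/T,
$$
which proves (4).

For (a), use the first entry of the minimum and $K/T\le K^{3/2}/\sqrt{KT}$. For (b), the second entry is at most $N/c$ because $\sigma^2d\ge m$, and the condition on $T$ gives $AK/T\le P/c$. ∎
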